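\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\U}{\mathbf{u}}
\newcommand{\Qmix}{\mathcal{Q}^{mix}}
\newcommand{\Topt}{\mathcal{T}^*}
\newcommand{\Tw}{\mathcal{T}^*_w}

\title{Weighted QMIX by Averaging: A Short Proof of the Argmax Guarantee for Monotonic Value Function Factorisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted QMIX fits a monotonic function to joint action values $Q$ by weighted least squares. Its main theorem says that, under either of two weightings, a small enough weight $\alpha$ makes the fit recover the optimal joint action. We give a short proof based on one observation: on each of its level sets, the fit equals a weighted mean of $Q$. The proof treats both weightings at once and needs no estimate of the loss. It also allows $\alpha$ to be linear in the action gap, where the original proof requires it to be quadratic. The printed theorem needs care, because it is false if read as an equality of sets of maximisers, or with one $\alpha$ for all $Q$. We prove that, for every $Q$ and all small enough $\alpha$, an optimal joint action maximises the fit. This is the printed equality whenever each argmax is a single joint action. One family of matrix games shows that the stronger readings fail for both weightings.
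\end{abstract}

\section{Introduction}

A team of learning agents can often be trained together even though its members must later act alone. A standard approach in multi-agent reinforcement learning is then to give each agent its own utility function and to combine the utilities into a value for the team. QMIX \citep{qmix} combines them monotonically, so that individually greedy choices maximise the combined value. However, the best monotonic fit to the true values $Q$ can have its maximum in the wrong place \citep{qtran,maven}.

Weighted QMIX, due to Rashid et al.\ \citep{wqmix}, addresses this by giving some joint actions a small weight $\alpha$ in the fit. For the resulting projection $\Pi_w$, their Theorems 1 and 2 (one for each of two weightings) assert that some $\alpha>0$ gives
\begin{equation}
\argmax \Pi_w Q=\argmax Q \quad\text{for any } Q.
\label{eq:claim}
\end{equation}
Their proof first derives two propositions by constructing three modified value functions. It then bounds the loss from above when the argmax is right and from below when it is wrong. For the second weighting, it repeats the comparison with a further construction.

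We replace these steps with one identity. A level set of the fit can be moved slightly up or down without affecting monotonicity, so the fitted value there must be a weighted mean of $Q$. On the level set of an optimal action, that action carries most of the weight, and the mean is close to $\max Q$. The highest level set has a mean at least as large, so it contains an action whose true value is close to $\max Q$. For small $\alpha$, such an action is optimal. The identity is classical in isotonic regression \citep{rwd}, and we derive it in two lines.

We must also say exactly what can be proved. The argument in \citep{wqmix} chooses $\alpha$ from the action gaps of $Q$, and treats each argmax as a single joint action. In that reading we prove \eqref{eq:claim} in full, for both weightings and for a larger range of $\alpha$. When there are ties, we prove that the two sides of \eqref{eq:claim} intersect. We do not prove that they are equal as sets, or that one $\alpha$ serves every $Q$, because both statements are false. The failure caused by ties was observed for central weighting by Tao et al.\ \citep{tao}. We give one family of games that refutes both statements for both weightings.

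\section{Background}
\label{sec:background}

We work in the tabular, fully observable setting of \citep{wqmix}. There is a finite set $S$ of states, and each of $n$ agents has a finite action set $U$. A joint action is written $\U=(u_1,\dots,u_n)$, and $N:=|U|^n$ is the number of joint actions. The agents share a reward $r$, discounted by $\gamma\in[0,1)$. We write $Q^\pi$ for the action values of a policy $\pi$, $Q^*$ for the optimal action values, and $\Topt$ for the Bellman optimality operator.

The projection acts on each state separately. We therefore usually fix a state and regard $Q$ as a table $U^n\to\mathbb{R}$, whose maximisers we call \emph{optimal}. Its \emph{range} and \emph{action gap} are
\[
R:=\max Q-\min Q,\qquad
\Delta:=\min\{\max Q-Q(\U) : \U\text{ is not optimal}\},
\]
with $\Delta=\infty$ if $Q$ is constant.

\subsection{QMIX}

The class $\Qmix$ consists of the tables $q(\U)=f(Q_1(u_1),\dots,Q_n(u_n))$, where the utilities $Q_a:U\to\mathbb{R}$ are arbitrary and $\partial f/\partial Q_a\ge0$ for every agent $a$.

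Equivalently, each agent's actions can be ordered so that $q$ is non-decreasing in every coordinate. To obtain the orders, sort by utility. Conversely, given the orders, use the ranks as utilities and extend $q$ to $\mathbb{R}^n$ by rounding each coordinate to the nearest rank. Convolution with a smooth probability density supported in $(-\frac12,\frac12)^n$ then gives a suitable $f$. Thus $\Qmix$ is a finite union of closed sets, and \emph{membership in $\Qmix$ depends only on the relative order of a table's entries}.

\section{Weighted Projection}
\label{sec:projection}

For $\alpha\in(0,1]$, the two weightings of \citep{wqmix} are
\[
\text{Idealised Central: }\;
w(\U)=\begin{cases}1&\U\text{ is optimal}\\ \alpha&\text{otherwise,}\end{cases}
\qquad
\text{Optimistic: }\;
w(\U)=\begin{cases}1&q(\U)<Q(\U)\\ \alpha&\text{otherwise.}\end{cases}
\]
As in the original proof, the Optimistic Weighting is evaluated at the candidate table $q$. The projection is
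\[
\Pi_wQ:=\argmin_{q\in\Qmix}L(q),\qquad
L(q):=\sum_{\U}w(\U)\,\bigl(Q(\U)-q(\U)\bigr)^2 .
\]
Each summand is a parabola, or two half-parabolas joined at their vertex. Hence $L$ is strictly convex and continuously differentiable, with
\begin{equation}
\frac{\partial L}{\partial q(\U)}=-2\,w(\U)\bigl(Q(\U)-q(\U)\bigr).
\label{eq:grad}
\end{equation}
Minimisers exist, since $\Qmix$ is closed and $L(q)\ge\alpha\|Q-q\|_2^2$.

\subsection{Properties of $\Pi_w$}
\label{sec:properties}

To see which forms of \eqref{eq:claim} can hold, we project the game $G_\delta$ in Table~\ref{tab:game}. Agent 1 chooses the row and agent 2 the column. All proofs are in Appendix~\ref{app:proofs}.

\begin{table}[ht]
\centering
$\begin{array}{|c|c|c|}\hline 0&-1&\delta\\\hline -2&-6&-10\\\hline -2&-6&-10\\\hline\end{array}$
\qquad
$\begin{array}{|c|c|c|}\hline 0&b&b\\\hline -2&-6&-10\\\hline -2&-6&-10\\\hline\end{array}$
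\qquad
$\begin{array}{|c|c|c|}\hline d&d&d\\\hline -2&-6&-10\\\hline -2&-6&-10\\\hline\end{array}$
\caption{The game $G_\delta$ (Left), and its projection when $\delta<\alpha$ (Middle) and when $\delta\ge\alpha$ (Right). Here $b=\frac{\delta-\alpha}{1+\alpha}$ and $d=\frac{\delta-\alpha}{1+2\alpha}$.}
\label{tab:game}
\end{table}

\begin{proposition}
\label{prop:game}
For either weighting, every $\alpha\in(0,1]$ and every $\delta\in[0,1]$, the only element $q$ of $\Pi_wG_\delta$ is the one shown in Table~\ref{tab:game}.
\end{proposition}

\textbf{No single $\alpha$ works for every $Q$.}
Given $\alpha$, take $0<\delta<\alpha$. The only maximiser of $G_\delta$ is $(1,3)$, and the only maximiser of $q$ is $(1,1)$.

\textbf{Suboptimal actions can maximise the projection for every $\alpha$.}
Take $\delta=1$. Only $(1,3)$ is optimal, but the whole first row maximises $q$, and $\max q<\max G_1$. Moreover, any utilities representing $q$ must strictly prefer the first row and the first column. Independently greedy agents therefore play the suboptimal action $(1,1)$.

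\textbf{Some optimal actions can be lost for every $\alpha$.}
Take $\delta=0$. Both $(1,1)$ and $(1,3)$ are optimal, but only $(1,1)$ maximises $q$.

\medskip
So $\alpha$ has to depend on $Q$, and even then neither set in \eqref{eq:claim} need contain the other. What holds for all $Q$ is that they intersect.

\section{Weighted QMIX Guarantee}

In this section we state the guarantee for the projection, and then its consequence for the Weighted QMIX operator.

\subsection{Weightings}

One inequality, valid for all $\alpha$ and all $Q$, covers both weightings.

\begin{theorem}
\label{th:main}
For either weighting, any $\alpha\in(0,1]$ and any $Q$, every $q\in\Pi_wQ$ satisfies
\begin{equation}
\max Q-\alpha(N-1)R\;\le\;\max q\;\le\;\max_{\U\in\argmax q}Q(\U).
\label{eq:main}
\end{equation}
Consequently, if
\begin{equation}
\alpha(N-1)R<\Delta,
\label{eq:alpha}
\end{equation}
then an optimal joint action maximises $q$. In particular, under \eqref{eq:alpha}, $\argmax q=\argmax Q$ whenever each side is a single joint action.
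\end{theorem}

Since $S$ is finite, all small enough $\alpha$ satisfy \eqref{eq:alpha} in every state at once.

The original proof uses a bound $D=(\max r-\min r)/(1-\gamma)$ on $R$, and requires $\alpha<\Delta^2/(ND^2)$ in each state where $Q$ is not constant. There $\Delta\le R\le D$, so every such $\alpha$ satisfies \eqref{eq:alpha}. The linear dependence on $\Delta$ in \eqref{eq:alpha} cannot be improved. For $G_\delta$ with $0<\delta\le1$ we have $\Delta=\delta$. The theorem applies when $\alpha<\delta/88$, and its conclusion fails when $\alpha>\delta$.

\subsection{Weighted QMIX Operator}

The guarantee is used in \citep[Corollary 1]{wqmix} to identify the fixed point of
\[
\Tw Q(s,\U):=\mathbb{E}\bigl[r+\gamma\,Q(s',\pi_Q(s'))\bigr],
\]
where $s'$ is the next state and $\pi_Q(s)$ maximises $q(s,\cdot)$ for an arbitrarily chosen $q\in\Pi_wQ$. That result holds once a rule for ties is supplied.

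\begin{corollary}
\label{cor:fixed}
Suppose that, among the maximisers of $q(s,\cdot)$, $\pi_Q(s)$ is always one with the largest $Q$-value. For either weighting and all small enough $\alpha$, the only fixed point of $\Tw$ is $Q^*$, and $\pi_{Q^*}$ is an optimal policy. For $q\in\Pi_wQ^*$, we have $\max q(s,\cdot)=\max Q^*(s,\cdot)$ exactly when every maximiser of $q(s,\cdot)$ is optimal, and in particular when there is only one.
\end{corollary}

The rule for ties cannot be dropped. Consider a single recurring state with reward $G_1$ and $\gamma>0$, so that $Q^*=G_1+\gamma/(1-\gamma)$. Projection commutes with adding a constant, so independently greedy agents play $(1,1)$. With that choice, $\Tw Q^*=Q^*-\gamma$ for every $\alpha$.

\section{Conclusions and Future Work}

This paper derived the argmax guarantee of Weighted QMIX from the fact that the projection averages $Q$ over its own level sets. The argument is the same for both weightings and gives the correct order of dependence on the action gap. It also explains the limit of the guarantee: an optimal action can share its level set with suboptimal ones, and the agents' utilities may prefer those. A natural next question is whether a weighting that can be computed without knowing an optimal action can prevent such ties.

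\begin{thebibliography}{11}

\bibitem{pow}
C.~Huang, S.~Zhu, J.~Zhao, H.~Zhou, D.~Zhang, H.~Zhang, C.~Ye, Z.~Wang, and G.~Chen.
Potentially optimal joint actions recognition for cooperative multi-agent reinforcement learning.
arXiv:2405.08036, 2024.

\bibitem{jmz}
A.~I. Jordan, A.~M\"uhlemann, and J.~F. Ziegel.
Optimal solutions to the isotonic regression problem.
arXiv:1904.04761, 2019.

\bibitem{mcvd}
K.~Liu, T.~Zhang, and L.~Kong.
Maximum correntropy value decomposition for multi-agent deep reinforcement learning.
arXiv:2208.03663, 2022.

\bibitem{maven}
A.~Mahajan, T.~Rashid, M.~Samvelyan, and S.~Whiteson.
MAVEN: Multi-agent variational exploration.
In \emph{NeurIPS}, 2019.

\bibitem{np}
W.~K. Newey and J.~L. Powell.
Asymmetric least squares estimation and testing.
\emph{Econometrica}, 55(4):819--847, 1987.

\bibitem{puterman}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
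Wiley, 1994.

\bibitem{qmix}
T.~Rashid, M.~Samvelyan, C.~Schroeder de Witt, G.~Farquhar, J.~Foerster, and S.~Whiteson.
QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning.
In \emph{ICML}, 2018.

\bibitem{wqmix}
T.~Rashid, G.~Farquhar, B.~Peng, and S.~Whiteson.
Weighted QMIX: Expanding monotonic value function factorisation for deep multi-agent reinforcement learning.
In \emph{NeurIPS}, 2020. arXiv:2006.10800.

\bibitem{rwd}
T.~Robertson, F.~T. Wright, and R.~L. Dykstra.
\emph{Order Restricted Statistical Inference}.
Wiley, 1988.

\bibitem{qtran}
K.~Son, D.~Kim, W.~J. Kang, D.~E. Hostallero, and Y.~Yi.
QTRAN: Learning to factorize with transformation for cooperative multi-agent reinforcement learning.
In \emph{ICML}, 2019.

\bibitem{tao}
L.~Tao, Y.~Wang, H.~Jing, J.~Fu, M.~Kang, S.~Chen, and N.~Zheng.
Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning.
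arXiv:2604.05297, 2026.

\end{thebibliography}

\appendix

\section{Related Work}

\textbf{Relationship to the original proof.}
The projection, the weightings and the use of the action gap come from Rashid et al.\ \citep{wqmix}, whose argument for \eqref{eq:claim} is the only earlier one we know. The proof of their Proposition 2 lowers the top level set slightly, which is a one-sided case of the perturbation we use. Ties affect their argument in two places. Their main proof infers, from the existence of a maximiser of $q$ other than the optimal action $\U^*$, that $q(\U^*)<\max q$. Their Proposition 1 asserts that $q\ge Q$ at every maximiser of $q$. Both fail for $G_1$. We use none of their results.

\textbf{Relationship to isotonic regression.}
Once the agents' orders are fixed, the projection is an isotonic regression on a product of chains. It is classical that such a regression equals a weighted mean of the data on each level set \citep{rwd}. The Optimistic Weighting gives the asymmetric squared loss of Newey and Powell \citep{np}, for which these means are expectiles. Jordan et al.\ \citep{jmz} treat isotonic regression for such losses. Identity \eqref{eq:mean} below is therefore not new. Our contribution is to show that it alone yields the guarantee.

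\textbf{Other analyses of Weighted QMIX.}
Tao et al.\ \citep[Section 4.3 and Table 2]{tao} give a game in which, with the weighting centred on the optimal action, the agents' greedy action is suboptimal for every $\alpha$. They also note that the fit can have more maximisers than the utilities select. Our game $G_1$ shows the same phenomenon, and covers the Optimistic Weighting too. Liu et al.\ \citep{mcvd} argue, with matrix game experiments, that a suitable $\alpha$ depends on the payoffs. Huang et al.\ \citep{pow} analyse a different weighting with $\alpha=0$, assuming that the fit has a unique maximiser.

\section{Proof of Theorems}
\label{app:proofs}

Proposition~\ref{prop:game} serves only for the counterexamples. The proof of Theorem~\ref{th:main} does not use it.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:game}}]
Replacing the first row of $G_\delta$ by $(\delta,\delta,\delta)$ gives a member of $\Qmix$ with loss $\alpha(\delta^2+(1+\delta)^2)\le5\alpha$. If the second row of a table is not strictly decreasing, then two adjacent errors in that row differ by at least $4$, and the loss is at least $\alpha(2^2+2^2)=8\alpha$. So every minimiser has a strictly decreasing second row. This fixes agent 2's order, and forces the first row $(x,y,z)$ to satisfy $x\ge y\ge z$.

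The table claimed in Table~\ref{tab:game} lies in $\Qmix$ and is exact on the last two rows. It remains to show that its first row $p$ uniquely minimises the loss of that row subject to $x\ge y\ge z$. Under either weighting, the weighted errors $w\cdot(G_\delta-p)$ on that row are
\[
e=\bigl(0,\,-\alpha(1+b),\,\delta-b\bigr)\ \text{ if }\delta<\alpha,
\qquad
e=\bigl(-\alpha d,\,-\alpha(1+d),\,\delta-d\bigr)\ \text{ if }\delta\ge\alpha .
\]
In both cases $e_1,e_2\le0$, $e_1+e_2+e_3=0$ and $\langle e,p\rangle=0$. For any $v=(x,y,z)$ with $x\ge y\ge z$, it follows that
\[
\langle e,v-p\rangle=e_1(x-z)+e_2(y-z)\le0 .
\]
By \eqref{eq:grad}, the gradient of the row's loss at $p$ is $-2e$. Strict convexity now shows that every such $v\ne p$ has a larger loss.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
Let $B=\{\U:q(\U)=c\}$ be a non-empty level set of $q$. Moving the common value $c$ slightly in either direction leaves the relative order of the entries unchanged, so the table stays in $\Qmix$. Since $q$ minimises $L$, the derivative of $L$ along this move is zero. By \eqref{eq:grad},
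\begin{equation}
\sum_{\U\in B}w(\U)\bigl(Q(\U)-c\bigr)=0.
\label{eq:mean}
\end{equation}
Thus $c$ is a weighted mean of $Q$ over $B$, and $c\le\max_BQ$. Taking $B=\argmax q$ gives the upper bound in \eqref{eq:main}.

Now take $B$ to be the level set containing an optimal action $\U^*$. If $c=Q(\U^*)$, the lower bound is immediate. Otherwise $c<Q(\U^*)$, so both weightings give $\U^*$ weight $1$. An action with a negative term in \eqref{eq:mean} has $Q(\U)<c<Q(\U^*)$. It is overestimated and suboptimal, so both weightings give it weight $\alpha$, and its term is at least $-\alpha R$. There are at most $N-1$ such terms, so
\[
Q(\U^*)-c\le\alpha(N-1)R .
\]
Since $c\le\max q$, this gives the lower bound.

Finally, \eqref{eq:main} and \eqref{eq:alpha} give a maximiser of $q$ whose $Q$-value exceeds $\max Q-\Delta$. By the definition of $\Delta$, it is optimal.
\end{proof}

If the Idealised Central Weighting is instead taken to give weight $1$ to just one of several optimal actions, the same proof applies with that action as $\U^*$.

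\begin{proof}[\textbf{Proof of Corollary~\ref{cor:fixed}}]
We use three standard facts about finite discounted MDPs \citep[Chapter 6]{puterman}. For a deterministic stationary policy $\pi$, the only solution of $Q(s,\U)=\mathbb{E}[r+\gamma Q(s',\pi(s'))]$ is $Q^\pi$. The only fixed point of $\Topt$ is $Q^*$. Any policy $\pi$ that is greedy for $Q^*$ is optimal and has $Q^\pi=Q^*$.

There are finitely many deterministic stationary policies. Take $\alpha$ small enough that \eqref{eq:alpha} holds in every state for each of their value functions $Q^\pi$, which include $Q^*$. If $Q$ is any of these functions, then $\pi_Q$ is greedy for $Q$ by Theorem~\ref{th:main} and the rule for ties, so $\Tw Q=\Topt Q$. Hence $Q^*$ is a fixed point of $\Tw$, and $\pi_{Q^*}$ is optimal.

Conversely, if $Q=\Tw Q$, then $Q=Q^{\pi_Q}$ by the first fact. So $Q=\Tw Q=\Topt Q$, which gives $Q=Q^*$.

For the last claim, \eqref{eq:mean} expresses $\max q(s,\cdot)$ as a mean of $Q^*(s,\cdot)$ over the maximisers of $q(s,\cdot)$, with positive weights. This mean equals $\max Q^*(s,\cdot)$ exactly when all those maximisers are optimal. A unique maximiser is optimal by Theorem~\ref{th:main}.
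\end{proof}

\end{document}
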